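# When Do Accumulated Transformations Extrapolate? A Fourth-Moment Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Position encodings that multiply token-dependent orthogonal matrices along the route from key to query extrapolate well in length. The existing proof that noncommuting steps suppress far tokens assumes mixing in total variation, which fails for every finite vocabulary. This paper replaces that assumption with a single eigenvalue condition. Let $\gamma_k$ be the spectral gap of the step law on tensors of degree at most $k$. For every law on $O(d)$, $d\ge9$, whose steps lie within a fixed absolute distance of each other in normalized Frobenius norm, we prove
$$\gamma_k\ \ge\ \frac{c\,\gamma_4}{\log d\,\log^6k}\qquad(k\ge2),$$
with $c$ absolute. In large dimension this covers every distribution of Householder reflections. Degree four cannot be lowered to three. Earlier general bounds of this form start from a degree that depends on the dimension. In a stylized attention model, the theorem gives a mixing window that is optimal up to logarithms in the worst case, and an asymptotically exact law for far attention mass. It also proves value-side decoherence for noncommuting products: the normalized far value operator converges to a matrix of rank at most one and norm at most $\lambda/d$, where $\lambda$ is the logit scale.

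## 1 Introduction

PaTH Attention (Yang et al., 2025) relates a key to a query through a product of Householder transformations, one for each token between them. It extrapolates in length much better than RoPE (Su et al., 2024). Godavarti (2026) proposed an explanation: long products behave like Haar-random matrices, so distant keys point in random directions and receive low scores.

That analysis offers two conditions on a general step law. A first-moment gap, $\|\mathbb EM\|_{\rm op}<1$, is easy to check but does not make products Haar-like. Total-variation mixing does, and the general score bound there assumes it. But a finite vocabulary produces finitely many products of each length, so their total-variation distance from Haar measure is always one. Godavarti leaves open both the verification of mixing for learned transformations and value-side decoherence for noncommuting products.

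This paper identifies a condition that a finite vocabulary can satisfy and that can be computed from it.

1. **Four moments control all the others.** If the steps are close to one another, the gap in degree four bounds the gap in every degree, up to logarithms (Theorem 1). No smoothness, isotropy or arithmetic assumption is needed. For mixtures of Haar measures on connected subgroups, the bound is independent of the degree (Theorem 2).
2. **Three moments do not.** There is a Householder vocabulary with good gaps in degrees one to three for which no logit scale makes far attention exponentially small (Proposition 1).
3. **Far mass and far values have explicit limits.** Under a degree-four gap, we find the length at which far tokens take half of the attention. We also find the limit of the far values when one noncommuting product transports both keys and values (Theorem 3).

Section 2 sets up the model, and Sections 3–5 explain these results in turn. Section 6 discusses scope and earlier work. Formal statements and proofs are in the appendices.

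## 2 Preliminaries and Stylized Model

### 2.1 Routes and attention

Fix a unit query $\mathbf q\in\mathbb R^d$. The token at distance $n$ supplies a step $M_n\in O(d)$, a unit key $\mathbf k_n$ and a value $\mathbf v_n$ with $\|\mathbf v_n\|\le1$. These triples are i.i.d. copies of $(M,\mathbf k,\mathbf v)$. The three entries may depend on each other arbitrarily, as they do when all are learned functions of one token. The route transport and the logit are
$$P_n=M_1\cdots M_n,\qquad s_n=\lambda\,\mathbf q^\top P_n\mathbf k_n,\qquad \lambda>0.$$

For a window $w\ge2$, the near set is $\{1,\dots,w-1\}$ and the far set is $\mathcal D=\{w,\dots,w+L-1\}$. Let $\alpha_n$ be the softmax weights over their union. The far mass and the far value operator are
$$\rho_{\mathcal D}=\sum_{n\in\mathcal D}\alpha_n,\qquad \mathbf T_{\mathcal D}=\sum_{n\in\mathcal D}\alpha_nP_n .$$

### 2.2 Gaps in higher degree

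Let $W_j\subset(\mathbb C^d)^{\otimes j}$ be the orthogonal complement of the $\mathrm{SO}(d)$-invariant tensors. Define
$$\gamma_k=1-\max_{1\le j\le k}\big\|\mathbb E[M^{\otimes j}]\big|_{W_j}\big\|_{\rm op}^2 .$$
Thus $\gamma_1\ge\gamma_2\ge\cdots$, and $\mathbb E[P_n^{\otimes j}]$ has norm at most $e^{-n\gamma_k/2}$ on $W_j$ for $j\le k$. The first-moment gap is the condition $\gamma_1>0$. For a finite vocabulary, $\gamma_4$ comes from explicit matrices of size at most $d^4\times d^4$.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. The absolute constant $r_0\in(0,1/2]$ is fixed in Appendix B.

**Assumption 1 (Close Steps).** The dimension satisfies $d\ge9$, and two independent steps satisfy $\|M-M'\|_F\le r_0\sqrt d$ almost surely.

The diameter of $O(d)$ is $2\sqrt d$, so the steps may spread over a constant fraction of it. They need not be near the identity, or near each other in operator norm.

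## 3 How Four Moments Control All the Others

Under Assumption 1, Theorem 1 states that
$$\gamma_k\ge \frac{c\,\gamma_4}{\log d\,\log^6k}\qquad\text{for all }k\ge2.\tag{1}$$

The argument starts from a unit tensor $f\in W_j$ that the steps barely move, and has three parts. First, stopping a symmetrized walk as it leaves a small ball gives an element of prescribed size that also barely moves $f$. Comparing this element with the two-slot marginals of $f$ lifts the gap from degree four to degree eight.

Second, after $O(\log d/\gamma_8)$ steps the walk imitates Haar measure through degree eight. Commutators with conjugates drawn from the walk then produce elements of every smaller size, at a polylogarithmic cost.

Third, every irreducible representation has a critical size. Conjugates of an element of that size move each unit vector by a constant on average. This can be certified by a polynomial of degree eight in the conjugator, *however large the representation is*. So conjugators drawn from the walk suffice, and the steps cannot have moved $f$ very little.

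**Example 1 (Low-rank steps).** Two reflections $H_u=I-2uu^\top$ are at Frobenius distance at most $\sqrt8$. Hence every law on reflections satisfies Assumption 1 once $d\ge8/r_0^2$. More generally, the assumption holds for products of at most $cd$ reflections or Givens rotations. It is unaffected by multiplying all steps by a fixed RoPE matrix.

**Example 2 (A finite vocabulary).** For large $d$, draw $\lceil Cd\log d\rceil$ independent uniform unit normals, and let $M$ be uniform on their reflections. With probability at least $1-1/d$, this vocabulary has $\gamma_4\ge1/(3d)$. By (1), it then has $\gamma_k\ge c/(d\log d\log^6k)$ in all degrees at once.

## 4 Why Three Moments Are Not Enough

Consider the reflections with normals $e_i$ and $(e_i\pm e_j)/\sqrt2$. With suitable frequencies they have $\gamma_3\ge1/d$, the same order as in Example 2. However, they preserve $\sum_ix_i^4$, so $\gamma_4=0$ (Proposition 1). A key equal to $e_1$ is transported back to $e_1$ at a fraction $1/(2d)$ of all distances. Raising $\lambda$ cannot suppress these exact matches.

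Some form of Assumption 1 is also needed. In dimension $2^n\ge16$, the real Clifford group agrees with Haar measure on $O(d)$ through degree four (Hashagen et al., 2018). Its uniform law has $\gamma_4=1$, yet $\gamma_k=0$ for some $k$ because the group is finite. Mixing this law with a large atom at $I$ shows that closeness on average is not enough either.

## 5 How Far Attention Extrapolates, and What Rotating Values Leaves Behind

Let $u$ be uniform on $S^{d-1}$, and set
$$\Phi(\lambda)=\mathbb Ee^{\lambda u_1},\qquad \psi(\lambda)=\Phi'(\lambda)/\Phi(\lambda).$$
The identity $\mathbb Eu_1^{2j+2}=\frac{2j+1}{d+2j}\mathbb Eu_1^{2j}$ gives $\psi(\lambda)\le\lambda/d$ and $1\le\Phi(\lambda)\le e^{\lambda^2/(2d)}$.

**The mixing window.** The softmax kernel is well approximated by a polynomial of degree $O(1+\lambda)$. By (1), its mean reaches the Haar value within a window of $(1+\lambda)/\gamma_4$ tokens, up to logarithmic factors (Lemma 5). Proposition 2 shows that this order is attained.

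**The far mass.** Beyond the window, Theorem 3 and Corollary 1 give, with high probability,
$$\rho_{\mathcal D}\approx\frac{L}{L+L_\star},\qquad L_\star=\frac1{\Phi(\lambda)}\sum_{n<w}e^{s_n}.\tag{2}$$
At the standard scale $\lambda=O(\sqrt d)$, this holds as soon as $L\gg w$. The horizon $L_\star$ depends only on the near logits, so a training context that covers the window already determines it.

If some near token has logit at least $\lambda s_\star$, then $L_\star\ge\exp(\lambda s_\star-\lambda^2/(2d))$. At every $\lambda$, the far mass is small with high probability while $L\ll L_\star$. Taking $\lambda=s_\star d$ protects the near tokens up to lengths of order $e^{s_\star^2d/2}$.

**The far values.** The weights $\alpha_n$ depend on the same products that rotate the values, so cancellation is incomplete. Corollary 1 identifies what survives:
$$\mathbf T_{\mathcal D}/\rho_{\mathcal D}\ \longrightarrow\ \psi(\lambda)\,\mathbf q\,(\mathbb E\mathbf k)^\top .\tag{3}$$

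In Godavarti's shared-background model, a component common to all far values contributes covariance proportional to $\mathbf T_{\mathcal D}\mathbf T_{\mathcal D}^\top$. Without value rotation, this matrix has trace $d\rho_{\mathcal D}^2$. By (3), noncommuting transport confines it asymptotically to the query direction, with trace at most $(\lambda/d)^2$.

## 6 Discussion and Future Work

### 6.1 What the results do and do not claim

Theorems 1 and 2 concern random walks and do not use the attention model. Theorem 3 concerns one head with independent tokens. The constants are absolute but have not been computed, so Example 1 is not a numerical guarantee at current head dimensions. We have not measured $\gamma_4$ in trained models.

PaTH itself uses steps $I-buu^\top$ with $b\in(0,2)$. Such a step is the mean of a random matrix equal to $H_u$ with probability $b/2$ and to $I$ otherwise. By Jensen's inequality, the upper bound in Theorem 3(a) holds for these steps too, with $\gamma_4$ computed for the randomized law.

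### 6.2 Relation to other work

The closest general result is Theorem 6 of Varjú (2013), which follows work of Solovay and Kitaev (see Dawson and Nielsen, 2006) and Dolgopyat (2002). For any measure on a compact semisimple group, it bounds high-degree gaps by the gap up to a base degree, with polylogarithmic loss. The base degree and the constant depend on the group. The explicit unitary versions of Oszmaniec et al. (2022) and Słowik and Sawicki (2023) use base degrees that grow with $d$. Theorem 1 needs Assumption 1 and has a larger power of $\log k$ than Varjú's. In exchange, its base degree is the optimal constant and its whole dependence on dimension is one logarithm.

Guralnick and Tiep (2005) gave qualitative low-moment criteria for generating classical groups, using the classification of finite simple groups. The principle that a few small representations determine the gap goes back to Aldous' conjecture (Caputo et al., 2010; Parzanchevski and Puder, 2020). Sharp estimates are known for particular walks, including uniform reflections (Porod, 1996), Kac's walk (Maslen, 2003), and Pauli rotations and brickwork circuits (Baer and Haah, 2026; Dong and Fan, 2026). Those proofs use symmetry or local structure that a learned vocabulary need not have.

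Several ideas in our proof have precedents. Conjugating a small element by a short random walk was used for permutations by Babai et al. (2004) and Helfgott et al. (2015). Building elements at all scales from commutators is the Solovay–Kitaev method, in a form close to that of Kuperberg (2023). Haah et al. (2025) used the Casimir operator to bound gaps.

On the attention side, Bruno et al. (2026) study long-context limits for independently sampled keys. Here the transported keys come from nested products. Law (2) sharpens Godavarti's bound that far mass eventually tends to one.

### 6.3 Limitations and future work

Dependent tokens and multiple layers are not treated. We do not know whether the factor $\log d$ is necessary. Removing $\log^6k$ would give a full spectral gap for open sets of finite vocabularies, beyond the algebraic case of Bourgain and Gamburd (2012) and Benoist and de Saxcé (2016).

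## 7 Conclusion

For close steps, a gap in degree four makes accumulated transformations Haar-like in every degree, and a gap in degree three does not. In the stylized model, this one quantity bounds the mixing window. Beyond that window, the far mass and the far values follow explicit laws.

## Appendix A. Guide to the Formal Results

| Result | Purpose | Where used |
|---|---|---|
| Lemma 1 | Finds an element of fixed size that barely moves $f$ | Proposition 3, Lemma 3 |
| Proposition 3 | Lifts the gap from degree four to degree eight | Theorems 1, 2 |
| Lemmas 2, 3 | Produce elements of every smaller size | Theorem 1 |
| Lemma 4 | Bounds fourth moments in every representation | Theorems 1, 2 |
| Lemma 5 | Applies Theorem 1 to the softmax kernel | Theorem 3, Corollary 1 |
| Propositions 1, 2 | Show sharpness of the degree and the window | Sections 4, 5 |

Write $N=d(d-1)/2$ and $e_{pq}=E_{pq}-E_{qp}$ for $p<q$, where the $E_{pq}$ are matrix units. We use four standard facts, for $d\ge9$.

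**(F1)** In degree at most eight, $\mathrm{SO}(d)$-invariant tensors are $O(d)$-invariant. Hence the Haar averages of the two groups agree in these degrees.

**(F2)** Every irreducible constituent of $W_j$ is isomorphic to a space of traceless tensors of some degree between $1$ and $j$. The space $W_2$ is the sum of two inequivalent irreducibles: the antisymmetric and the traceless symmetric matrices.

**(F3)** For a unitary representation $\pi$, put $J_{pq}=-\mathrm i\,d\pi(e_{pq})$. On a nontrivial irreducible representation of $\mathrm{SO}(d)$, the Casimir operator $\sum_{p<q}J_{pq}^2$ is a scalar at least $d-1$. Consequently, smooth functions on $\mathrm{SO}(d)$ satisfy
$$\operatorname{Var}F\le\frac1{d-1}\sum_{p<q}\mathbb E|\partial_{pq}F|^2,$$
where $\partial_{pq}$ differentiates along $\exp(te_{pq})g$.

**(F4)** (Araki and Yamagami, 1981.) Matrices $F_1,F_2$ of equal shape satisfy
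$$\|(F_1F_1^*)^{1/2}-(F_2F_2^*)^{1/2}\|_F\le\sqrt2\,\|F_1-F_2\|_F.$$

## Appendix B. Spectral-Gap Proofs

**Theorem 1 (Fourth-Moment Criterion).** *There are absolute constants $r_0,c>0$ such that every step law satisfying Assumption 1 has $\gamma_k\ge c\gamma_4/(\log d\,\log^6k)$ for all $k\ge2$.*

**Theorem 2 (Connected Steps).** *Let $d\ge9$. Draw a closed connected subgroup $K\le\mathrm{SO}(d)$ from any distribution, and then draw $M$ from Haar measure on $K$. Then $\inf_k\gamma_k\ge c\gamma_4/\log d$. Assumption 1 is not required.*

### B.1 Setup and a Seed Element

We may assume $\gamma_4>0$. Define the size of $g\in O(d)$ by $|g|=\|g-I\|_F/\sqrt d$. For a unit vector $f$ in a unitary representation $\pi$, define $\ell(g)=\|\pi(g)f-f\|$. Both functions are subadditive and invariant under inversion.

Let $T=\mathbb E\pi(M)$ and $G=M^{-1}M'$, so that $\mathbb E\pi(G)=T^*T$. Under Assumption 1, $|G|\le r_0$. Define
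$$\mathcal E(f)=\tfrac12\mathbb E\|\pi(G)f-f\|^2=\|f\|^2-\|Tf\|^2 .$$
Then $\gamma_k$ is the minimum of $\mathcal E(f)$ over unit $f\in W_j$ with $j\le k$. This minimum is attained in an irreducible representation of $O(d)$.

Let $g_n$ be a product of $n$ independent copies of $G$. Since $0\preceq T^*T\preceq I$,
$$\mathbb E\,\ell(g_n)^2=2\langle f,(I-(T^*T)^n)f\rangle\le2n\,\mathcal E(f).\tag{4}$$

**Lemma 1 (Seed).** *Under Assumption 1, for every unit $f$ there is $a\in O(d)$ with $r_0\le|a|\le2r_0$ and $\ell(a)^2\le64\,\mathcal E(f)/\gamma_1$.*

*Proof.* Take $n=\lceil1/\gamma_1\rceil\le2/\gamma_1$. Then
$$\mathbb E|g_n|^2=2-\tfrac2d\operatorname{tr}\mathbb Eg_n\ge2-2/e>5/4.$$
Since $|g_n|^2\le4$, we have $|g_n|\ge1/2$ with probability at least $1/4$.

Let $\tau$ be the first time at which $|g_\tau|\ge r_0$. Then $\Pr(\tau\le n)\ge1/4$ and $|g_\tau|\le2r_0$. On $\{\tau\le n\}$ we have $\ell(g_\tau)\le\ell(g_n)+\ell(g_\tau^{-1}g_n)$. Given $\tau$, the last argument is a fresh walk of length $n-\tau$. So (4) gives
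$$\mathbb E[\ell(g_\tau)^2;\ \tau\le n]\le8n\,\mathcal E(f).$$
Some outcome therefore has $\ell(g_\tau)^2\le32n\,\mathcal E(f)$. ∎

### B.2 From Degree Four to Degree Eight

**Proposition 3.** *If the absolute constant $r_0$ is small enough, Assumption 1 implies $\gamma_8\ge c\,r_0^4\gamma_4$.*

*Proof.* Constants in this proof do not depend on $r_0$. Assume $\gamma_8<\gamma_4$. By (F2), there is a traceless unit tensor $f$ of degree $j\in\{5,\dots,8\}$ with $\mathcal E(f)=\gamma_8$. Put $\omega=(2\gamma_8/\gamma_4)^{1/2}\le\sqrt2$.

*Step 1: Two-slot marginals are nearly invariant.* Choose two tensor slots, and view $f$ as a matrix $F$ whose rows are indexed by these slots. Let $\varrho=FF^*$ and $R=\varrho^{1/2}$, so $\|R\|_F=1$.

When $g$ acts on $f$, it acts on $R$ as $g^{\otimes4}$. By (F4), $\mathcal E(R)\le2\gamma_8$. Let $\bar R$ be the Haar average of $R$. Then $R-\bar R$ lies in $W_4$ and has the same energy as $R$, so $\|R-\bar R\|_F\le\omega$.

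It follows that $\|\varrho-\bar R^2\|_1\le2\omega$ in trace norm. Since $\bar R^2$ is invariant, the Haar average $\bar\varrho$ of $\varrho$ satisfies
$$\|\varrho-\bar\varrho\|_1\le4\omega.\tag{5}$$
Because $f$ is traceless, $\bar\varrho$ is supported on $W_2$. By Schur's lemma, it is a combination of the projections $\Pi_\wedge$ and $\Pi_S$ onto the two constituents. Both coefficients lie in $[0,1/N]$.

*Step 2: Moments of the seed.* Write the seed of Lemma 1 as $a=e^{\mathrm iX}$, with $X$ Hermitian and $\|X\|_{\rm op}\le\pi$. Set $\theta=\operatorname{tr}X^2/d$. Then $r_0^2\le\theta\le\pi^2r_0^2$. Also $\ell(a)^2\le C\omega^2$, since $\gamma_1\ge\gamma_4$. We have
$$\operatorname{tr}\big(\Pi_\wedge(X\otimes X)\big)=\tfrac12\big((\operatorname{tr}X)^2-\operatorname{tr}X^2\big)\ge-d\theta/2,$$
$$\operatorname{tr}\big(\Pi_S(X\otimes X)\big)=\tfrac12\big((\operatorname{tr}X)^2+\operatorname{tr}X^2\big)-\tfrac1d\operatorname{tr}(XX^\top)\ge0.$$
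The one-slot marginals of $\bar\varrho$ equal $I/d$. Therefore
$$\operatorname{tr}\big(\bar\varrho(X^2\otimes I)\big)=\theta,\qquad \operatorname{tr}\big(\bar\varrho(X\otimes X)\big)\ge-\frac{\theta}{d-1},\qquad \operatorname{tr}\big(\bar\varrho(X^2\otimes X^2)\big)\le\frac{(d\theta)^2}{N}\le3\theta^2.\tag{6}$$

*Step 3: A pointwise inequality.* For $x\in[-\pi,\pi]^j$ with $j\le8$,
$$\Big(\sum_px_p\Big)^2\le C\big|e^{\mathrm i\sum_px_p}-1\big|^2+C\sum_{p<q}x_p^2x_q^2.\tag{7}$$
Indeed, the first term suffices when $|\sum_px_p|\le3\pi/2$. Otherwise two coordinates have modulus at least $\pi/14$, and the second term suffices.

Apply (7) to the commuting operators given by $X$ acting in each slot, and evaluate at $f$. The first term on the right becomes $C\ell(a)^2$. By (5) and (6),
$$j\theta\Big(1-\frac{j-1}{d-1}\Big)\le C(\theta^2+\omega).$$
The left side is at least $5\theta/8$. Choose $r_0$ so that $C\pi^2r_0^2\le1/8$. Then $\omega\ge c\theta\ge cr_0^2$, as claimed. ∎

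### B.3 Elements of Every Size

Let $U$ be Haar distributed on $O(d)$. Fix $\eta=c_0d^{-4}$, where $c_0\le1/16$ is a small absolute constant. Set
$$n=\lceil\gamma_8^{-1}\log(1/\eta)\rceil,\qquad \delta^2=n\,\mathcal E(f).$$
By (F1) and (4),
$$\|\mathbb Eg_n^{\otimes j}-\mathbb EU^{\otimes j}\|_{\rm op}\le\eta\quad(j\le8),\qquad \mathbb E\,\ell(g_n)^2\le2\delta^2.\tag{8}$$
Write $t(h)=\log(1/|h|)$.

**Lemma 2 (Commutators Multiply Sizes).** *There is an absolute constant $D>0$, independent of $r_0$, with the following property. If $0<|a|,|b|\le1$, then some $h\in\mathrm{SO}(d)$ satisfies*
$$|t(h)-t(a)-t(b)|\le D,\qquad \ell(h)\le2\ell(a)+2\ell(b)+C\delta .$$

*Proof.* Unmarked matrix norms in this proof are Frobenius norms. Let $A$ and $B$ be the traceless parts of $a$ and $b$. Then $\|A\|^2=d|a|^2(1-|a|^2/4)$, and similarly for $B$. The group commutator $h$ of $a$ and $gbg^\top$ satisfies
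$$d|h|^2=\Gamma(g):=\|[A,gBg^\top]\|^2,\qquad \ell(h)\le2\ell(a)+2\ell(b)+4\ell(g).$$

*Haar mean.* Summing $\|[A,e]\|^2$ over an orthonormal basis of antisymmetric matrices gives $(d-1)\|A\|^2+\operatorname{tr}A^2$. For traceless symmetric matrices, the sum is $(d+1)\|A\|^2-\operatorname{tr}A^2$. Both are comparable to $d\|A\|^2$, and both spaces have dimension comparable to $d^2$. By Schur's lemma,
$$z:=\mathbb E\Gamma(U)\asymp\|A\|^2\|B\|^2/d\asymp d|a|^2|b|^2 .$$

*Haar variance.* The derivative of $\Gamma$ in an antisymmetric direction $Y$ is
$$2\big\langle[A,gBg^\top],\,[A,[Y,gBg^\top]]\big\rangle.$$
Its modulus is at most $8\sqrt\Gamma\,\|A\|\|B\|\|Y\|$. Hence $\sum_{p<q}|\partial_{pq}\Gamma|^2\le128\,\Gamma\|A\|^2\|B\|^2$. By (F1) and (F3), $\mathbb E\Gamma(U)^2\le Cz^2$.

*Transfer to the walk.* Write $\Gamma(g)=\langle Q,g^{\otimes4}(B\otimes B)\rangle$, where $Q$ is the $d^2\times d^2$ matrix of the quadratic form $\|[A,\cdot]\|^2$. Its operator norm is at most $4\|A\|^2$, so $\|Q\|\le4d\|A\|^2$.

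By (8), replacing $U$ with $g_n$ changes the mean of $\Gamma$ by at most $C\eta d^2z$. It changes the mean of $\Gamma^2$ by at most $C\eta d^4z^2$. For small $c_0$ we obtain
$$z/2\le\mathbb E\Gamma(g_n)\le2z,\qquad \mathbb E\Gamma(g_n)^2\le Cz^2.$$
The Paley–Zygmund inequality gives $\Pr(\Gamma(g_n)\ge z/4)\ge c$. By Markov's inequality, some outcome in this event also has $\Gamma(g_n)\le Cz$ and $\ell(g_n)\le C\delta$. Take $g$ to be that outcome. ∎

We now fix $r_0$ small enough for Proposition 3 and so that $\log(1/(2r_0))\ge3D+1$.

**Lemma 3 (All Sizes).** *Under Assumption 1, for every $t\ge0$ there is $h\in\mathrm{SO}(d)$ with $t\le t(h)\le t+C$ and $\ell(h)\le C(1+t)^3\delta$.*

*Proof.* Let $a_0$ be the seed. Since $n\ge1/\gamma_1$, we have $\ell(a_0)\le8\delta$. Obtain $a_{i+1}$ by applying Lemma 2 to $(a_i,a_i)$, and put $t_i=t(a_i)$.

Then $3D+1\le t_0\le C$ and $|t_{i+1}-2t_i|\le D$. So the $t_i$ increase and $t_i-D\ge2^i$. The cost recursion gives
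$$\ell(a_i)\le C4^i\delta\le Ct_i^2\delta.$$

Set $t'=t+2t_0+D$ and start with $h=a_1$. The remainder $R=t'-t(h)$ lies in $[0,t']$. While $R\ge t_0+D$, take the largest $i$ with $t_i+D\le R$, and replace $h$ by the output of Lemma 2 for $(h,a_i)$.

Maximality gives $R<2t_i+2D$. Hence the new remainder satisfies
$$0\le R'\le R-t_i+D\le R/2+2D.$$
Thus $R-4D$ is at least halved in each round, and it is at least $1$ whenever a round begins. There are at most $1+\log_2t'$ rounds. At the end, $t\le t(h)\le t'$.

Each round replaces $\ell(h)$ by at most $2\ell(h)+Ct'^2\delta$. The final value is therefore at most $Ct'^3\delta$. ∎

### B.4 A Fourth-Moment Bound in Every Representation

Let $\pi$ be an irreducible representation of $O(d)$ in $W_j$, with $j\le k$. Write $\operatorname{tr}_\pi$ for its normalized trace, and put $m=\operatorname{tr}_\pi J_{12}^2$. The Casimir operator then equals $Nm\,I$.

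**Lemma 4.** *We have $2\le md\le3k^2$. Moreover, let $Y$ be real antisymmetric with rotation angles $x_1,\dots,x_{\lfloor d/2\rfloor}\in[-\pi,\pi]$. Put $S=-\mathrm i\,d\pi(Y)$ and $\sigma^2=m\|x\|^2$. Then*
$$\operatorname{tr}_\pi S^2=\sigma^2,\qquad \operatorname{tr}_\pi S^4\le\pi^2\sigma^2+12\sigma^4 .$$

*Proof.* Let $\mu$ be a uniformly random joint eigenvalue of $(J_{12},J_{34},\dots)$, counted with multiplicity. Conjugation in $O(d)$ shows that its law is invariant under signed permutations. Also $\|\mu\|_1\le k$, so $\lfloor d/2\rfloor m\le k^2$. By (F3), $Nm\ge d-1$. These two bounds give the first claim.

Set $m_4=\mathbb E\mu_1^4$ and $m_{22}=\mathbb E\mu_1^2\mu_2^2$. In the identity
$$\sum_{p<q}\operatorname{tr}_\pi(J_{12}^2J_{pq}^2)=Nm^2,$$
every term is nonnegative. The $\binom{d-2}2$ terms with $p\ge3$ equal $m_{22}$. Since $d\ge9$, it follows that $m_{22}\le2m^2$.

To bound $m_4$, restrict to $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. On an irreducible constituent, $(\mu_1,\mu_2)=(\xi+\zeta,\xi-\zeta)$. Here $\xi$ and $\zeta$ are independent, and each is uniform on a set $\{-s,-s+1,\dots,s\}$ with $2s$ a nonnegative integer.

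Such a variable with variance $y$ has fourth moment $(9y^2-y)/5$. If the two variances are $y$ and $y'$, then on this constituent $\mathbb E\mu_1^2=y+y'$ and
$$\mathbb E\mu_1^2\mu_2^2=\tfrac95(y^2+y'^2)-2yy'-\tfrac15(y+y')\ge\tfrac85yy'-\tfrac15(y+y').$$
Therefore
$$\mathbb E\mu_1^4=\mathbb E\mu_1^2\mu_2^2+8yy'\le6\,\mathbb E\mu_1^2\mu_2^2+\mathbb E\mu_1^2 .$$
Averaging over constituents gives $m_4\le6m_{22}+m$.

The spectral distribution of $S$ is the law of $\sum_ix_i\mu_i$. Its second moment is $\sigma^2$. Its fourth moment is
$$m_4\sum_ix_i^4+3m_{22}\sum_{i\ne i'}x_i^2x_{i'}^2\le m\sum_ix_i^4+6m_{22}\|x\|^4\le\pi^2\sigma^2+12\sigma^4.\qquad∎$$

### B.5 Proof of Theorem 1

Choose $\pi$ as in Section B.4 and a unit vector $f$ with $\mathcal E(f)=\gamma_k$. Apply Lemma 3 with $t=\frac12\log(25md)$. By Lemma 4, $0\le t\le C\log k$. We obtain $h\in\mathrm{SO}(d)$ with
$$c\le md|h|^2\le1/25,\qquad \ell(h)\le C\delta\log^3k.$$
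Write $h=e^Y$ with rotation angles $x_i\in[-\pi,\pi]$. Since $\frac8{\pi^2}\|x\|^2\le d|h|^2\le2\|x\|^2$,
$$c\le\sigma^2\le\pi^2/200<1/20.$$

Put $S_g=-\mathrm i\,d\pi(gYg^\top)$. The inequality $2-2\cos y\ge y^2-y^4/12$ holds for all real $y$. Hence
$$\ell(ghg^\top)^2\ge\Psi(g):=\langle f,(S_g^2-S_g^4/12)f\rangle .$$
By Schur's lemma and Lemma 4,
$$\mathbb E\Psi(U)\ge\sigma^2\big(1-\pi^2/12-\sigma^2\big)\ge\sigma^2/8 .$$

For $r\in\{2,4\}$, the quantity $\langle f,S_g^rf\rangle$ is a linear functional of $g^{\otimes2r}Y^{\otimes r}$. Its coefficients are the numbers $\langle f,J_{p_1q_1}\cdots J_{p_rq_r}f\rangle$. Their squared moduli sum to at most
$$\sum\|J_{p_1q_1}\cdots J_{p_rq_r}f\|^2=(Nm)^r.$$
Also $\|Y\|_F^2=2\|x\|^2$. By (8), replacing $U$ with $g_n$ changes the mean of $\langle f,S_g^rf\rangle$ by at most $\eta(2N\sigma^2)^{r/2}\le\eta(d\sigma)^r$. This error does not grow with $k$.

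The mean of $\Psi$ thus changes by at most $\eta d^4\sigma^2\le\sigma^2/16$. Therefore
$$c\le\sigma^2/16\le\mathbb E\,\ell(g_nhg_n^\top)^2\le2\ell(h)^2+8\,\mathbb E\,\ell(g_n)^2\le Cn\gamma_k\log^6k.\tag{9}$$
Finally, $n\le C\log d/\gamma_8\le C\log d/\gamma_4$ by Proposition 3. ∎

### B.6 Proof of Theorem 2

We claim that for every unit $f$ and every $r\in(0,1/2]$, there is $a\in\mathrm{SO}(d)$ with $|a|=r$ and $\ell(a)^2\le C\mathcal E(f)/\gamma_1$.

Let $\Pi_K$ project onto the $K$-invariant vectors. Then $T=\mathbb E\Pi_K$ satisfies $I-T\preceq I-T^2$. It follows that
$$\mathbb E\|f-\Pi_Kf\|^2\le\mathcal E(f),\qquad \mathbb E\,\ell(P_i)^2\le2i\,\mathcal E(f).$$
Let $n_1=\lceil2/\gamma_1\rceil$, and let $\tau$ be the first time with $|P_\tau|\ge r$. As in Lemma 1, $\Pr(\tau\le n_1)\ge1/4$ and $\mathbb E[\ell(P_\tau)^2;\tau\le n_1]\le8n_1\mathcal E(f)$.

The subgroup $K_\tau$ used at time $\tau$ is connected. So some $a\in P_{\tau-1}K_\tau=P_\tau K_\tau$ has $|a|=r$. It satisfies
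$$\ell(a)\le\ell(P_\tau)+2\|f-\Pi_{K_\tau}f\|.$$
Summing over the possible times gives $\mathbb E[\|f-\Pi_{K_\tau}f\|^2;\tau\le n_1]\le n_1\mathcal E(f)$. This proves the claim.

Proposition 3 used Assumption 1 only to obtain a seed, so again $\gamma_8\ge c\gamma_4$. In Section B.5, take $h$ directly from the claim, with $r=(25md)^{-1/2}$. Then $\ell(h)\le C\delta$, and (9) holds without the factor $\log^6k$. ∎

## Appendix C. Score-Side and Value-Side Proofs

In this appendix, Assumption 1 holds and $\gamma_4>0$. Fix $\varepsilon\in(0,1)$, and set $k=\lceil2e^2\lambda+\log(4/\varepsilon)\rceil$. Let the window satisfy
$$w\ge C\gamma_4^{-1}\,k\,\log d\,\log^6k .$$
By Theorem 1, a large enough $C$ ensures $(w-1)\gamma_k\ge2k$.

**Lemma 5 (Softmax Mixing Window).** *Let $x,y$ be deterministic unit vectors, and let $\|v\|\le1$. For $n\ge w-1$ and $0\le\lambda'\le2\lambda$,*
$$\big|\mathbb Ee^{\lambda'x^\top P_ny}-\Phi(\lambda')\big|\le\varepsilon,\qquad \big\|\mathbb E[e^{\lambda'x^\top P_ny}P_nv]-\Phi'(\lambda')\langle y,v\rangle x\big\|\le\varepsilon .$$

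*Proof.* The subtracted quantities are the Haar means. For the second one, note that $\mathbb E[Uv\mid Uy]=\langle y,v\rangle Uy$.

Expand the exponential, and test the vector expression against a unit vector. The term of order $j$ is $\lambda'^j/j!$ times a matrix coefficient of $P_n$ acting on $y^{\otimes j}$ or $y^{\otimes j}\otimes v$. Some reflection fixes both $y$ and $v$, so the $\mathrm{SO}(d)$-averages of these tensors are $O(d)$-invariant. The mean of the coefficient therefore differs from its Haar value by at most $e^{-n\gamma_{j+1}/2}$.

The terms with $j<k$ contribute at most $e^{2\lambda-k}\le\varepsilon/2$. For $j\ge k$ we have $\lambda'^j/j!\le e^{-j}$. Those terms contribute at most $2e^{-k}\le\varepsilon/2$. ∎

**Theorem 3 (Far Scores and Far Values).** *Write $\Phi=\Phi(\lambda)$ and $\psi=\psi(\lambda)$, and set*
$$Z=\sum_{n\in\mathcal D}e^{s_n},\qquad \Delta=\frac{12\,w\,\Phi(2\lambda)}{L\,\Phi^2}+3\varepsilon .$$
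*For every $L\ge1$:*

*(a)* $\mathbb EZ\le(1+\varepsilon)L\Phi$.

*(b)* $\displaystyle\mathbb E\Big(\frac Z{L\Phi}-1\Big)^2\le\Delta$.

*(c)* $\displaystyle\mathbb E\Big\|\frac1{L\Phi}\sum_{n\in\mathcal D}e^{s_n}P_n\mathbf v_n-\psi\,\mathbb E[\langle\mathbf k,\mathbf v\rangle]\,\mathbf q\Big\|^2\le\Delta$.

*(d)* $\displaystyle\mathbb E\Big\|\frac1{L\Phi}\sum_{n\in\mathcal D}e^{s_n}P_n-\psi\,\mathbf q(\mathbb E\mathbf k)^\top\Big\|_F^2\le d\Delta$.

*Proof.* For $n\ge w$, condition on token $n$ and apply Lemma 5 to $P_{n-1}$, with $y=M_n\mathbf k_n$. This gives $\mathbb Ee^{s_n}\le\Phi+\varepsilon$, which proves (a). It also gives $\mathbb Ee^{2s_n}\le2\Phi(2\lambda)$.

Let $\xi_n$ denote either of
$$e^{s_n}-\Phi,\qquad e^{s_n}P_n\mathbf v_n-\Phi'(\lambda)\,\mathbb E[\langle\mathbf k,\mathbf v\rangle]\,\mathbf q.$$
We have $\Phi'(\lambda)\le\Phi$ and $\Phi^2\le\Phi(2\lambda)$. Hence $\mathbb E\|\xi_n\|\le3\Phi$ and $\mathbb E\|\xi_n\|^2\le6\Phi(2\lambda)$.

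For $n'\ge n+w$, write $P_{n'}=P_nQM_{n'}$. Here $Q$ is a product of at least $w-1$ steps, independent of tokens $1,\dots,n$ and $n'$. Condition on those tokens and apply Lemma 5 to $Q$, with
$$x=P_n^\top\mathbf q,\qquad y=M_{n'}\mathbf k_{n'},\qquad v=M_{n'}\mathbf v_{n'}.$$
Then $P_nx=\mathbf q$ and $\langle y,v\rangle=\langle\mathbf k_{n'},\mathbf v_{n'}\rangle$. Averaging over token $n'$ shows that the conditional mean of $\xi_{n'}$, given the first $n$ tokens, has norm at most $\varepsilon$. Thus $|\mathbb E\langle\xi_n,\xi_{n'}\rangle|\le3\varepsilon\Phi$.

At most $2wL$ ordered pairs in $\mathcal D$ have $|n-n'|<w$. Therefore
$$\mathbb E\Big\|\sum_{n\in\mathcal D}\xi_n\Big\|^2\le12wL\,\Phi(2\lambda)+3\varepsilon\Phi L^2.$$
Since $\Phi\ge1$, this proves (b) and (c). For (d), apply (c) with the constant values $\mathbf v=e_1,\dots,e_d$ and sum. ∎

**Corollary 1 (Horizon and Rank-One Limit).** *Let $L_\star$ be as in (2), and let $u>0$. With probability at least $1-\Delta/u^2$,*
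$$(1-u)\frac L{L_\star}\le\frac{\rho_{\mathcal D}}{1-\rho_{\mathcal D}}\le(1+u)\frac L{L_\star}.$$
*With probability at least $1-u$, we have $\rho_{\mathcal D}\le2L/(uL_\star)$. As $L\to\infty$, the limit (3) holds in probability.*

*Proof.* The odds $\rho_{\mathcal D}/(1-\rho_{\mathcal D})$ equal $Z/(\Phi L_\star)$. The first two claims follow from (b) and (a) by Markov's inequality.

For the last claim, $\mathbf T_{\mathcal D}/\rho_{\mathcal D}=Z^{-1}\sum_{n\in\mathcal D}e^{s_n}P_n$. Apply (b) and (d) with arbitrarily small $\varepsilon$. Enlarging the window changes these sums by a bounded number of bounded terms, which does not affect the limit. ∎

## Appendix D. Examples and Sharpness

*Verification of Example 2.* On tensors of degree $j\le4$, let $\mathcal N_u$ be the sum over slots of the projection $uu^\top$. Then $A_u=(I-H_u^{\otimes j})/2$ projects onto the odd eigenspaces of $\mathcal N_u$. Hence
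$$\mathcal N_u-\mathcal N_u(\mathcal N_u-I)\preceq A_u\preceq\mathcal N_u.$$
For uniform $u$, we have $\mathbb E\mathcal N_u=(j/d)I$. On traceless tensors, the fourth moments of the sphere give
$$\mathbb E\,\mathcal N_u(\mathcal N_u-I)\preceq\frac{2j(j-1)}{d(d+2)}I.$$
By (F2), the spectrum of $\mathbb EA_u$ on $W_j$ lies in $[1/(3d),4/d]$.

By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the average of $V$ independent copies has spectrum in $[1/(6d),8/d]$, except with probability $2d^4e^{-cV/d}$. Take $V=\lceil Cd\log d\rceil$ and a union bound over $j\le4$. For $d\ge16$, the empirical mean of $H_u^{\otimes j}=I-2A_u$ then has norm at most $1-1/(3d)$ on $W_j$. ∎

**Proposition 1 (Degree Three Is Insufficient).** *Let $d\ge9$. With probability $1/2$, choose the normal uniformly from the $e_i$. Otherwise choose it uniformly from the $(e_i\pm e_j)/\sqrt2$, $i<j$. The resulting reflection law has $\gamma_3\ge1/d$ and $\gamma_4=0$. If $\mathbf q=\mathbf k=e_1$, then for every $\lambda$ and $w$, almost surely,*
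$$\lim_{L\to\infty}\frac1L\cdot\frac{\rho_{\mathcal D}}{1-\rho_{\mathcal D}}\ge\frac1{2dw}.$$

*Proof.* Consider a basis tensor in which exactly $o$ indices occur an odd number of times. The average coordinate reflection multiplies it by $1-2o/d$. The span of basis tensors with $o\ge1$ is invariant under all the steps. In degrees at most three, the full average therefore has norm at most $1-1/d$ on this span.

The rest of $W_1$, $W_2$ and $W_3$ consists of the traceless diagonal matrices. There the coordinate reflections act trivially and the others act as uniform transpositions. The full average is the scalar $1-1/(d-1)$. Thus $\gamma_3\ge1/d$.

The tensor $\sum_ie_i^{\otimes4}$ is fixed by all the steps but not by $\mathrm{SO}(d)$. Thus $\gamma_4=0$.

Finally, $P_n^\top e_1$ is an irreducible Markov chain on $\{\pm e_i\}$ with uniform stationary law. So $Z/L$ converges almost surely to a limit of at least $e^\lambda/(2d)$. The near sum is at most $we^\lambda$. ∎

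**Proposition 2 (The Window Is Sharp up to Logarithms).** *Let $M$ be a rotation by a uniform angle in a uniform coordinate plane, and let $d\ge9$ and $4\le\lambda\le d$. Then $\mathbb Ee^{\lambda e_1^\top P_ne_1}>2\Phi(\lambda)$ for all $n\le c\lambda/\gamma_4$.*

*Proof.* This is Kac's walk. Its averaging operator is positive semidefinite, with spectral gap $(d+2)/(2d(d-1))$ (Maslen, 2003). Hence $\gamma_4\ge1/(2d)$.

The first coordinate is untouched for $n$ steps with probability $(1-2/d)^n\ge e^{-4n/d}$. So the expectation is at least $e^{\lambda-4n/d}$. For $n\le\lambda d/16$, this exceeds $2e^{\lambda/2}\ge2\Phi(\lambda)$. ∎
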